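# A Shrinkage Law for Factorized Variational Learning of Coarse and Fine Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasters can split their latent state into a slow (coarse) block and a fast (fine) block, and train with a variational posterior that factorizes over the two. We ask whether the uncertainty learned in this way is correct when the time scales are far apart. We consider a coarse state on a torus, a uniformly mixing fine chain, and a smooth noisy decoder that identifies the coarse state. The decoder and the fine dynamics are held at their true values. The coarse dynamics is fitted, among slow models, by the population evidence lower bound.

If the coarse state is an isotropic Gaussian random walk with vanishing step size, the ratio of fitted to true innovation variance tends to $1/(2\kappa-1)$. Here $\kappa\ge1$ is an explicit ratio built from the complete and observed Fisher information. For a Gaussian decoder, $\kappa=1$ only if the two blocks act additively in orthogonal directions. A weight $\beta>1/(2\kappa)$ on the coarse KL term changes the limit to $\beta/(2\beta\kappa-1)$. Below this threshold, the fitted step size does not vanish at all. In contrast, if the coarse state moves by rare jumps of order-one size, their rate and distribution are recovered for every $\beta\ge1$.

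## 1 Introduction

Decisions about energy, traffic and financial risk depend on forecast intervals. A narrow interval is useful only if it keeps its stated coverage [Gneiting *et al.*, 2007]. Zhou et al. [Zhou *et al.*] recently proposed COFE, which seeks narrower intervals by separating coarse from fine latent dynamics. It combines an evidence lower bound (ELBO) whose posterior factorizes over the two blocks with a constraint that makes the coarse noise sparse. Their theory concerns identifiability of the blocks. It leaves open whether the learned uncertainty is correct, and what sparsity contributes to it.

One line of work suggests that factorization should be harmless. For instance, Hall et al. [Hall *et al.*, 2011] and Bickel et al. [Bickel *et al.*, 2013] prove consistency of variational estimators in mixed models and block models, where each latent variable is informed by many observations. A slow latent state also has this property. Moreover, factorizing only across chains [Ghahramani and Jordan, 1997] keeps all temporal dependence within each chain.

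A second line of work documents bias. Wang and Titterington [Wang and Titterington, 2004] prove inconsistency of mean-field estimation in linear Gaussian state space models. Turner and Sahani [Turner and Sahani, 2011] compare factorizations across time and across chains in small Gaussian examples. Balke et al. [Balke *et al.*, 2026] find that diagonal posteriors overestimate innovation volatility in earnings models. Reizinger et al. [Reizinger *et al.*, 2022] relate the variational gap of static models to orthogonality of the decoder. However, to our knowledge, no earlier result gives the limiting bias for a nonlinear model with two time scales.

We compute this limit. For dense Gaussian coarse noise, the variational gap per step vanishes, but the relative bias does not. The decoder and the fine dynamics affect it only through one number $\kappa$. When $\kappa>1$, the standard ELBO gives forecast intervals that are too narrow, even though the blocks are perfectly disentangled. For sparse coarse noise, the bias disappears whatever the value of $\kappa$. Both results concern the population objective, with the true decoder and fine dynamics, under assumptions A1–A3 below.

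## 2 Preliminaries

We first describe the data generation process. The fine state $s_t=\mathbf z^s_t$ is a stationary Markov chain on a standard Borel space. It has marginal law $\rho$ and transition density $r(s,s')$ with respect to $\rho$. The coarse state $c_t=\mathbf z^c_t$ lies in $\mathbb T=(\mathbb R/\mathbb Z)^d$, is independent of the fine chain, and starts from the uniform law. For $t=1,\dots,n$,

$$c_{t+1}=c_t+\xi_t,\qquad x_t\sim f(\cdot\mid s_t,c_t).\tag{1}$$

The observations are independent given the latent paths, and $f$ is a positive density. Write $\ell=\log f$. A squared reconstruction loss corresponds to a Gaussian $f$ with mean $g(s_t,c_t)$. We do not require $g$ to be invertible.

The noises $\xi_t$ are i.i.d. and of one of two types.

- **Dense noise:** $\xi_t\sim N(0,\tau^2\mathrm{Id})$. The true step size is $\tau_0$.
- **Sparse noise:** $\xi_t=0$ with probability $1-p$, and otherwise $\xi_t$ has a density $\nu\in\mathcal N$. Here $\mathcal N$ is the class of densities on $\mathbb T$ whose logarithms are bounded and Lipschitz with a fixed constant. The true values are $p_0$ and $\nu_0\in\mathcal N$.

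In each case the fitted model has the correct type. We write $c^0$ for the true coarse path and $P$ for the model's prior on coarse paths.

## 3 Approach

### 3.1 Factorized Variational Objective

An encoder maps $x=x_{1:n}$ measurably to a law $q$ of the entire coarse path and a law $q^s$ of the entire fine path. These laws are otherwise arbitrary. For $\beta>0$, set

$$\mathrm{ELBO}=\mathbb E_{q\otimes q^s}\sum_t\ell(x_t\mid s_t,c_t)-D_{KL}(q^s\|P^s)-\beta D_{KL}(q\|P),\tag{2}$$

where $P^s$ is the true fine prior. For $\beta=1$ this is Equation (3) of [Zhou *et al.*]. The weight $\beta$ follows [Higgins *et al.*, 2017], but acts on the coarse block only.

Let $\Lambda(c)$ be the log-density of $x$ given the coarse path $c$. The population objective is

$$V=\frac1n\sup_{\text{encoders}}\mathbb E\big[\mathrm{ELBO}-\Lambda(c^0)\big].\tag{3}$$

It is a function of $\tau$, or of $(p,\nu)$. The subtracted term does not depend on these parameters.

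### 3.2 Eliminating the Fine Encoder

The Gibbs principle states that $\sup_q\{\mathbb E_qF-D_{KL}(q\|P)\}=\log\mathbb E_Pe^F$. Maximizing (2) over $q^s$ therefore leaves $\Phi(q)-\beta D_{KL}(q\|P)$, where

$$\Phi(q)=\log\mathbb E_{s\sim P^s}\exp\sum_t\mathbb E_q\,\ell(x_t\mid s_t,c_t).\tag{4}$$

The functional $\Phi$ is convex and equals $\Lambda(c)$ at a point mass. In particular $\Phi(q)\le\mathbb E_q\Lambda$.

### 3.3 Complete and Observed Information

Freeze the coarse state at $\theta$. Let $J(\theta)=\mathbb E[\nabla_c\ell\,\nabla_c\ell^\top]$ be the Fisher information about $\theta$ per step when the fine state is observed. Let $I(\theta)$ be the limiting information per step in $x$ alone. Lemma 2 shows that this limit exists and that $I\preceq J$. Define

$$A_I=\int_{\mathbb T}\operatorname{tr}I(\theta)^{1/2}d\theta,\qquad A_J=\int_{\mathbb T}\operatorname{tr}J(\theta)^{1/2}d\theta,\qquad \kappa=\frac{A_J}{A_I}.\tag{5}$$

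## 4 Theoretical Analysis

We first specify what is learned.

**Definition 1 (Fitted Coarse Dynamics).** *A fitted parameter is any parameter that maximizes $V$ over the stated range, up to an error $o(\tau_0)$ for dense noise or $o(p_0)$ for sparse noise.*

**Theorem 1 (Shrinkage Law for Dense Noise).** *Let the data follow (1) with dense noise, and assume:*

- *A1 (Mixing Fine Dynamics): $r_0\le r(s,s')\le1/r_0$ for some $r_0\in(0,1)$.*
- *A2 (Smooth Decoder): $\ell$ is $C^3$ in $c$. Its $c$-derivatives of orders one to three are bounded by a function $b(x)\ge1$, and $\sup_{s,c}\int b^mf(x\mid s,c)\,dx<\infty$ for every $m$.*
- *A3 (Identifiable Coarse State): every $I(\theta)$ is positive definite. Some bounded vector statistic $\varphi(x_1,\dots,x_w)$ has a mean $\mu(\theta)$, at frozen coarse state $\theta$, with $|\mu(\theta)-\mu(\theta')|\ge\operatorname{dist}(\theta,\theta')$.*

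*Fix $\beta>0$ with $2\beta\kappa\ne1$. There is a constant $\tau_1>0$ such that, as $\tau_0\to0$ with $n\ge\tau_0^{-1.01}$, every $\hat\tau$ fitted over $(0,\tau_1]$ satisfies the following.*

*(a) If $2\beta\kappa>1$, then*

$$\frac{\hat\tau^2}{\tau_0^2}\longrightarrow\frac{\beta}{2\beta\kappa-1}.\tag{6}$$

*(b) If $2\beta\kappa<1$, then eventually $\hat\tau\ge\tau_1/2$.*

**Proof Sketch:** Appendix B contains the full proof. When the mean of $q$ moves, the fine posterior adapts, so the likelihood has curvature $I$. The fine posterior cannot respond to random fluctuations of $q$, so these are charged at the larger curvature $J$. We show that this description holds uniformly over all competitive encoders. The problem then becomes Gaussian, and its value is asymptotically

$$-\Psi(\tau),\qquad \Psi(\tau)=\frac{A_I}{4\sqrt\beta}\Big(\frac{\beta\tau_0^2}{\tau}+(2\beta\kappa-1)\tau\Big).\tag{7}$$

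**Theorem 2 (Consistency for Sparse Noise).** *Let the data follow (1) with sparse noise. Assume A1–A3 and fix $\beta\ge1$. There is a constant $p_1>0$ such that, as $p_0\to0$ with $np_0\to\infty$, every $(\hat p,\hat\nu)$ fitted over $(0,p_1]\times\mathcal N$ satisfies*

$$\hat p/p_0\to1,\qquad D_{KL}(\nu_0\|\hat\nu)\to0.$$

**Proof Sketch:** Appendix C contains the full proof. To leading order, describing a true jump costs $(1+d/2)\log(1/p_0)$ with or without factorization. A missed or spurious jump costs a further positive multiple of $\log(1/p_0)$. A nearly optimal encoder therefore reports almost exactly the true jumps, and the prior is fitted to those.

The next result transfers both theorems to forecasts of the observations.

**Corollary 1 (Forecast Coverage).** *Start the fitted model from the true current latent state $(s,\theta)$.*

*(a) In the setting of Theorem 1(a), let $Y$ be the average of a bounded scalar function of $x_t$ over $h'$ steps, beginning $h$ steps ahead. Suppose that its mean at frozen coarse state has nonzero gradient at $\theta$. Suppose also that $h\tau_0^2\to0$, $h'=o(h)$ and $hh'\tau_0^2\to\infty$. Then the central forecast interval of nominal level $\Pr(|Z|\le z)$, with $Z\sim N(0,1)$, has limiting coverage*

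$$\Pr\Big(|Z|\le z\sqrt{\beta/(2\beta\kappa-1)}\Big).$$

*(b) In the setting of Theorem 2, the total variation distance between the fitted and true laws of the next $O(1/p_0)$ observations tends to zero.*

**Proposition 1 (When the Bias Vanishes).** *Under A1–A3, $\kappa=1$ if and only if, for every $\theta$, the score $\nabla_c\ell(x\mid s,\theta)$ does not depend on $s$, up to null sets. For $f=N(g(s,c),\sigma^2\mathrm{Id})$, this means that $g(s,c)=g_1(s)+g_2(c)$, with all differences of $g_1$ orthogonal to all differences of $g_2$, again up to null sets.*

**Implication of theoretical results:** The exact population likelihood is maximized at the truth. At $\beta=1$, the shrinkage in (6) is therefore caused by factorization alone. Longer windows, larger encoders and wider scale separation do not remove it. The weight $\beta=1/(2\kappa-1)$ does remove it, but for large $\kappa$ this weight is close to the breakdown point $1/(2\kappa)$. When the coarse noise is truly sparse and is modeled as such, no tuning is needed. This gives sparse transitions a role in calibration, beyond their role in disentanglement.

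## 5 Examples

### 5.1 Gaussian Decoders

If $g$ and its first three $c$-derivatives are bounded, A2 holds with $b(x)=C(1+|x|)$. Under A1 and A3, every such decoder that is not additive and orthogonal has $\kappa>1$. Table 1 evaluates the resulting limits.

| $\kappa$ | Variance ratio at $\beta=1$ | Coverage of a 95% interval | Calibrating $\beta$ | Breakdown $\beta$ |
|---|---|---|---|---|
| 1 | 1 | 95% | 1 | 1/2 |
| 1.5 | 1/2 | 83% | 1/2 | 1/3 |
| 2 | 1/3 | 74% | 1/3 | 1/4 |
| 5 | 1/9 | 49% | 1/9 | 1/10 |

Table 1: Limits given by Theorem 1 and Corollary 1(a). Coverage is for $\beta=1$.

### 5.2 An Intermittent Sensor

Let $d=1$, let $s_t$ be i.i.d. Bernoulli$(\varrho)$, and let $f(x\mid s,c)=1+\frac s2\cos2\pi(x-c)$ on the circle. Assumptions A1–A3 hold. The family $1+\alpha\cos2\pi(x-c)$ has Fisher information $F(\alpha)=4\pi^2(1-\sqrt{1-\alpha^2})$, which is convex in $\alpha^2$. Hence

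$$\kappa^2=\varrho F(1/2)/F(\varrho/2)\ge1/\varrho.$$

The shrinkage can thus be arbitrarily severe.

## 6 Summary

Under A1–A3, with the decoder and fine dynamics at their true values, the factorized population ELBO shrinks slow Gaussian innovation variance by the factor $1/(2\kappa-1)$. It recovers rare order-one jumps consistently. We have not treated joint learning of the decoder, finite training samples, the boundary case $2\beta\kappa=1$, or noise between the two regimes. Theorem 2 concerns a prior with an atom at zero, not the smooth sparsity penalty implemented in COFE.

## Appendix A: Common Tools

Constants $C$ may change from line to line. They do not depend on $n$ or on the small parameter $\delta$ introduced in each proof. An event is *almost certain* if its complement has probability $O(\delta^m)$ for every $m$.

On a time interval of length $N$, we define $\Phi$ and $\Lambda$ from that interval's observations alone, and put $B=\max_tb(x_t)$. If $N$ is at most polynomial in $1/\delta$, then A2 gives $\|B\|_{L^m}\le\delta^{-o(1)}$ for every $m$, under any coarse path.

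In lower bounds on $V$, the encoder may depend on $c^0$. Indeed, we can represent $c^0$ as a measurable function of $x$ and an independent uniform variable. We then fix that variable at a value where the objective is at least its average.

The first lemma collects standard forgetting estimates [Cappé *et al.*, 2005]. Put $\vartheta=1-r_0^2$.

**Lemma 1.**

*(a) Cutting an interval in two changes $\Phi$ and $\Lambda$ into the sums of their values on the pieces, up to an error $C$.*

*(b) Reweight $P^s$ by a product of positive integrable functions of single states. Under the new law, functions bounded by one of two stretches $j$ steps apart have covariance at most $C\vartheta^j$ in absolute value. Changing the weights at distance more than $j$ from a stretch changes its law by at most $C\vartheta^j$ in total variation. Sums $\sum_tF_t(s_t)$ with $|F_t|\le1$ have covariances and third cumulants $O(N)$.*

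*(c) At every path, the Hessian of $\Lambda$ has absolute row sums at most $CB^2$.*

*(d) Let $S$ be the sum of $\varphi$ over the windows contained in an interval of length $L$. Under any fixed coarse path, $\Pr(|S-\mathbb ES|>y)\le Ce^{-y^2/(CL)}$. If the path stays within $\omega$ of $\theta$, then $|\mathbb ES-L\mu(\theta)|\le C(1+L\omega)$.*

*Proof.* For (a), replace one factor $r$ by $1$.

In (b), the reweighted law is Markov. Its forward kernels are proportional to $r(s,s')h_t(s')\rho(ds')$ for positive functions $h_t$. Each dominates $r_0^2$ times a probability measure independent of $s$, so it contracts total variation by $\vartheta$. The same holds backward. Weights to the left do not affect later forward kernels, and symmetrically on the right. This gives the first two claims. For a third cumulant, split the three ordered times at their larger gap and sum the covariance bounds.

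For (c), the Hessian entry $(t,t')$ is the posterior covariance of the two scores, plus the posterior mean of $\nabla_c^2\ell$ if $t=t'$ [Louis, 1982]. Apply (b).

For (d), reveal $(s_t,x_t)$ successively. By mixing, the Doob martingale of $S$ has bounded increments, so Azuma's inequality applies. By A2, each $f(\cdot\mid s,c)$ is uniformly Lipschitz in $c$ in total variation. This bounds the mean. ∎

Let $\ell'_t,\ell''_t$ be the $c$-derivatives of $\ell(x_t\mid s_t,c)$ at $c_t^0$. Let $\mathbb E_*$ denote expectation given $c^0$ and the interval's observations. Define

$$a_t=\mathbb E_*\ell_t',\qquad H_t=\mathbb E_*\ell_t'',\qquad \Upsilon_{tt'}=\operatorname{Cov}_*(\ell'_t,\ell'_{t'}),\qquad K_t=H_t+\sum_{t'}\Upsilon_{tt'}.$$

Thus $a=\nabla\Lambda(c^0)$.

**Lemma 2.** *Condition on $c^0$, and put $\Gamma_{tt'}=\mathbb E\,a_ta_{t'}^\top$.*

*(a) We have $\mathbb Ea=0$ and $\|\langle a,v\rangle\|_{L^m}\le C_m|v|$ for every fixed $v$. Also $\|\Gamma_{tt'}\|\le C\vartheta^{|t-t'|}$, $\mathbb EH_t=-J(c_t^0)$ and $\mathbb EK_t=-\sum_{t'}\Gamma_{tt'}$.*

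*(b) The limit $I$ exists, is continuous, and satisfies $I\preceq J$. Suppose that $c^0$ stays within $\omega$ of $\theta$, and let $j\ge1$. For $t$ more than $2j$ from both ends,*

$$\|\mathbb EK_t+I(\theta)\|\le Cj^C(\omega+\vartheta^j).$$

*For sums over any $L$ consecutive times,*

$$\Big\|\sum_t(K_t+I(\theta))\Big\|_{L^2}+\Big\|\sum_t(H_t+J(\theta))\Big\|_{L^2}\le Cj^C\big(\sqrt L+L\omega+L\vartheta^{j/2}\big).$$

*Proof.* By A2 we may differentiate $\int f=1$ twice. Given $s$, the $\ell'_t$ are therefore independent and centered, with bounded moments, and $\mathbb E\ell_t''=-J(c^0_t)$. The Marcinkiewicz–Zygmund and Jensen inequalities give the moment bound. The law of total covariance gives

$$\Gamma_{tt'}=1_{t=t'}J(c_t^0)-\mathbb E\Upsilon_{tt'}.\tag{8}$$

Lemma 1(b) gives $\|\Upsilon_{tt'}\|\le C\vartheta^{|t-t'|}b(x_t)b(x_{t'})$. This proves (a), and shows $\|K_t\|_{L^2}\le C$.

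For (b), define $K_t^{(j)}$ using only the observations within $2j$ of $t$, and only the terms with $|t'-t|\le j$. Lemma 1(b) gives $\|K_t-K_t^{(j)}\|_{L^2}\le Cj\vartheta^j$. At a frozen path, $\mathbb EK_t^{(j)}$ is therefore Cauchy in $j$, uniformly in $\theta$. The Fisher information of the interval is $-\sum_t\mathbb EK_t$, so the limit is $-I(\theta)$. Summing (8) gives $I\preceq J$.

Differentiating $K_t^{(j)}$, or the log-density of its observations, with respect to the path gives terms bounded by polynomials in $j$ and the $b(x_{t'})$. Hence $\mathbb EK_t^{(j)}$ is $Cj^C$-Lipschitz in the path for the supremum norm. This gives continuity of $I$ and the bound on the mean.

The $j$-step density of the fine chain is within $C\vartheta^j$ of one. So $K_t^{(j)}$ and $K_{t'}^{(j)}$ have covariance $O(\vartheta^j)$ when $|t-t'|>5j$. Their sum has variance $O(j^CL+j^CL^2\vartheta^j)$. The $O(j)$ times near the ends contribute $O(j)$ in $L^2$. The argument for $H_t$ is the same. ∎

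## Appendix B: Proof of Theorem 1

**Proposition 2.** *Fix $\beta>0$ and $M\ge1$, and let $\delta=\max(\tau,\tau_0)\to0$. Uniformly over $n\ge\tau_0^{-1.01}$,*

$$V(\tau)=-\Psi(\tau)+o(\delta)\qquad\text{if }\tau\ge\tau_0/M,\tag{9}$$

$$V(\tau)\le-\frac{A_I}{4\sqrt\beta}\Big(\beta M-\frac1M\Big)\tau_0+o(\delta)\qquad\text{if }\tau\le\tau_0/M.\tag{10}$$

Set $\gamma=1/100$ and $\eta=1/30$. Split the time axis into blocks of length $N\asymp\delta^{-1-\gamma}$. Errors of order $\log(1/\delta)$ per block are $o(N\delta)$ and can be ignored. Freezing coefficients on blocks and diagonalizing is familiar from volatility estimation under noise [Reiß, 2011].

We describe a coarse path by its start in $\mathbb T$ and its real increments $\xi$. This does not change $V$. Projecting to torus paths cannot increase KL, and lifting by the prior's conditional law preserves it.

Within a block, put $\theta=c_1^0$, $I=I(\theta)$ and $J=J(\theta)$. Note that $\theta$ is uniform and independent of the block's true increments $\xi^0$. Write a path as $c=c^0+u$ with $u\in(\mathbb R^d)^N$. When $c$ is given, we choose the lift with $u_1$ shortest.

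### B.1 Expansion with Two Curvatures

For a law $q$ of $u$, let $\bar u_t$ and $\Sigma_t$ be the mean and covariance of $u_t$. Put

$$Q(q)=\langle a,\bar u\rangle-\tfrac12\sum_t\bar u_t^\top I\bar u_t-\tfrac12\sum_t\operatorname{tr}(J\Sigma_t).$$

Let $R(q)$ be the least $R\ge1$ such that $\|u_t\|_{L^3(q)}\le R\sqrt\delta$ and $\|u_{t+1}-u_t\|_{L^2(q)}\le R\delta$ for all $t$.

**Lemma 3.** *For small $\delta$, there is a random variable $W\ge0$ with $\|W\|_{L^2}\le N\delta^{1+1/9}$ such that, simultaneously for all $q$,*

$$|\Phi(q)-\Lambda(c^0)-Q(q)|\le W\,R(q)^3.$$

*Proof.* Put $\Delta_t(s)=\mathbb E_q\ell(x_t\mid s,c_t^0+u_t)-\ell(x_t\mid s,c_t^0)$. Taylor's formula gives $|\Delta_t|\le BR\sqrt\delta$ and

$$\Delta_t=\ell_t'\cdot\bar u_t+O(BR^2\delta),$$

$$\Delta_t=\ell'_t\cdot\bar u_t+\tfrac12\operatorname{tr}\big(\ell''_t(\bar u_t\bar u_t^\top+\Sigma_t)\big)+O(BR^3\delta^{3/2}).$$

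We have $\Phi(q)-\Lambda(c^0)=\log\mathbb E_*e^{\sum_t\Delta_t}$. Expand this cumulant generating function to second order. Lemma 1(b) applies under every intermediate tilt, so the remainder is $O(NB^3R^3\delta^{3/2})$.

Up to an error of the same order, the variance term is $\frac12\sum_{t,t'}\bar u_t^\top\Upsilon_{tt'}\bar u_{t'}$. Since $|\bar u_{t'}-\bar u_t|\le|t-t'|R\delta$, we may also replace $\bar u_{t'}$ by $\bar u_t$. Thus

$$\Phi(q)-\Lambda(c^0)=\langle a,\bar u\rangle+\tfrac12\sum_t\big[\bar u_t^\top K_t\bar u_t+\operatorname{tr}(H_t\Sigma_t)\big]+O(NB^3R^3\delta^{3/2}).$$

Split the block into windows of length $L\asymp\delta^{-1/4}$. The matrices $\bar u_t\bar u_t^\top$ and $\Sigma_t$ are $O(R^2\delta)$, and they vary by $O(LR^2\delta^{3/2})$ within a window. Replacing $K_t,H_t$ by $-I,-J$ therefore costs at most

$$CR^2\delta\sum_{\text{windows}}\Big(\Big\|\sum_t(K_t+I)\Big\|+\Big\|\sum_t(H_t+J)\Big\|\Big)+CNB^2R^2\delta^{5/4}.$$

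Apply Lemma 2(b) with $j=\lceil\log^2\delta\rceil$. The oscillation of $c^0$ has $L^2$ norm at most $C\delta\sqrt N\le\delta^{0.49}$. The sum over windows thus has $L^2$ norm at most $N\delta^{1/8-o(1)}$, which proves the lemma. ∎

### B.2 Localization

Let $q_\xi$ and $P_\xi$ be the laws of the increments inside the block. Define

$$F(q)=\Phi(q)-\Lambda(c^0)-\beta D_{KL}(q_\xi\|P_\xi),$$

$$\mathcal A=\{|u_t|\le\delta^{1/2-\eta}\text{ and }|u_{t+1}-u_t|\le\delta^{1-\eta}\text{ for all }t\}.$$

**Lemma 4.** *Almost certainly, every $q$ supported outside $\mathcal A$ has $F(q)\le-\delta^{-\eta}$.*

*Proof.* Split the block into $O(\delta^{-2\gamma})$ pieces of length $L\asymp\delta^{\gamma-1}$. On piece $i$, write $c=c^0+z_i+v$. Here $z_i$ is the shortest representative of $c-c^0$ at the first time of the piece. Also $v=v'-v^0$, where $v'$ and $v^0$ sum $\xi$ and $\xi^0$ since that time.

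Under the prior, $v'$ is centered Gaussian. Its covariance $\Omega$ is block diagonal, with $\|\Omega\|\le C\delta^{2\gamma}$ and $\operatorname{tr}\Omega\le C$. The covariance of $v^0$ obeys the same bounds. Let $a'$ concatenate the scores of the pieces. Apply Lemma 2(a) on each piece, and then Markov's inequality. Almost certainly,

$$\max\{B,\ |v^0|^2,\ \langle a',\Omega a'\rangle\}\le\delta^{-\gamma/10},\qquad|\langle a',v^0\rangle|\le\delta^{-2\gamma},$$

$$\max_t|v_t^0|\le\sqrt\delta,\qquad\max_t|\xi^0_t|\le\tfrac12\delta^{1-\eta}.\tag{11}$$

Consider a constant shift $z$ on one piece. By A3, Lemma 1(d) and (11), the means of $S$ under $c^0$ and $c^0+z$ differ by at least $L|z|-C\sqrt L$. The test that selects the nearer mean has both error probabilities at most $Ce^{-L|z|^2/C}$. Cauchy–Schwarz on its two decision regions gives

$$\mathbb E\big[e^{(\Lambda_i(c^0+z)-\Lambda_i(c^0))/2}\mid c^0\big]\le Ce^{-L|z|^2/C}.$$

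Apply Markov's inequality on a grid of mesh $\delta^2$, and use that $\Lambda_i$ is $LB$-Lipschitz in $z$. Almost certainly, for all $i$ and $z$,

$$\Lambda_i(c^0+z)-\Lambda_i(c^0)\le\delta^{-\gamma}-L|z|^2/C.$$

By Lemma 1(c), adding $v$ on a piece increases $\Lambda_i$ by at most $\langle a',v\rangle+CB^2\sum_t(|z_i||v_t|+|v_t|^2)$. Absorb the mixed term by Young's inequality, and sum using Lemma 1(a). For every path,

$$\Lambda(c)-\Lambda(c^0)\le\delta^{-4\gamma}+U-\frac{\delta^{\gamma-1}}C\sum_i|z_i|^2,\qquad U=\langle a',v\rangle+CB^4|v|^2.$$

The variable $U$ depends on $c$ only through its increments. Since $B^4\|\Omega\|\to0$, Cauchy–Schwarz and the Gaussian moment generating function give $\log\mathbb E_{P_\xi}e^{2U/\beta}\le\delta^{-3\gamma}$.

Let $\mathcal T$ be the set of increments for which all $|v_t|\le\frac12\delta^{1/2-\eta}$ and all $|\xi_t-\xi_t^0|\le\delta^{1-\eta}$. Gaussian tails and (11) give $P_\xi(\mathcal T^c)\le e^{-\delta^{-2\eta}/C}$. A path outside $\mathcal A$ with increments in $\mathcal T$ has some $|z_i|>\frac12\delta^{1/2-\eta}$. Using $\Phi\le\mathbb E_q\Lambda$, the Gibbs principle and Cauchy–Schwarz, we obtain

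$$F(q)\le\delta^{-4\gamma}+\beta\log\mathbb E_{P_\xi}\exp\frac{U-1_{\mathcal T}\,\delta^{\gamma-2\eta}/C}{\beta}\le C\delta^{-4\gamma}-\delta^{\gamma-2\eta}/C.$$

The lemma follows because $2\eta-\gamma>\max(4\gamma,\eta)$. ∎

### B.3 The Gaussian Problem

Define $D$ by $\langle u,Du\rangle=\sum_t|u_{t+1}-u_t|^2$. Its eigenvalues are $\lambda_i=4\sin^2(\pi i/2N)$ for $0\le i<N$, each with multiplicity $d$. Let $I$ and $J$ act at each time, lift $c^0$ to $(\mathbb R^d)^N$, and put

$$k=\beta/\tau^2,\qquad G=(I+kD)^{-1},\qquad y=a-kDc^0.$$

We claim that $Q(q)-\beta D_{KL}(q_\xi\|P_\xi)\le\mathcal G_1+\mathcal G_2$, where

$$\mathcal G_1=\max_u\Big\{\langle a,u\rangle-\tfrac12\langle u,Iu\rangle-\tfrac k2\langle c^0+u,D(c^0+u)\rangle\Big\}=\tfrac12\langle y,Gy\rangle-\tfrac k2\langle c^0,Dc^0\rangle,$$

$$\mathcal G_2=-\frac\beta2\sum_{i\ge1}\log\det\Big(\mathrm{Id}+\frac{J}{k\lambda_i}\Big).$$

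Indeed, the KL term equals $|\mathbb E_q\xi|^2/(2\tau^2)$ plus the KL of the centered increments. The terms involving the mean are at most $\mathcal G_1$. Removing the time average of $u-\bar u$ decreases its $J$-quadratic form and leaves a function of the centered increments. Under $P_\xi$, its $i$th mode has covariance $(\tau^2/\lambda_i)\mathrm{Id}$. The Gibbs principle bounds the remaining terms by $\mathcal G_2$.

For the rest of this subsection, suppose $\tau\ge\tau_0/M$. Then $k\asymp\delta^{-2}$ and $k\tau_0^2\le C$. For $\alpha\asymp\delta$, comparison of monotone sums with integrals gives

$$\sum_i\frac{\alpha^2}{\alpha^2+\lambda_i}=\frac{N\alpha}{\sqrt{4+\alpha^2}}+O(1),\qquad\sum_{i\ge1}\log\Big(1+\frac{\alpha^2}{\lambda_i}\Big)=2N\operatorname{arsinh}\frac\alpha2+O(\log N).$$

Diagonalizing $I$ and $J$ separately yields

$$\operatorname{tr}(IG)=\frac{N\operatorname{tr}I^{1/2}}{2\sqrt k}+o(N\delta),\qquad\mathcal G_2=-\frac{\beta N\operatorname{tr}J^{1/2}}{2\sqrt k}+o(N\delta).\tag{12}$$

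Averaging over $\lceil1/\delta\rceil$ neighboring times gives $|u_t|^2\le C(\delta|u|^2+\delta^{-1}\langle u,Du\rangle)$. Let $e_t$ place a fixed unit vector of $\mathbb R^d$ at time $t$. By duality,

$$\langle e_t,Ge_t\rangle\le C\delta,\qquad\langle e_{t+1}-e_t,G(e_{t+1}-e_t)\rangle\le1/k\le C\delta^2.\tag{13}$$

Cauchy–Schwarz now gives $\|G_{t't}-G_{tt}\|\le C|t-t'|\delta^{3/2}$. In $\operatorname{tr}(\Gamma G)$ we may therefore replace $G_{t't}$ by $G_{tt}$, at cost $O(N\delta^{3/2})$. Lemma 2 identifies the row sums of $\Gamma$ and gives $\mathbb E\operatorname{tr}(\Gamma G)=\mathbb E\operatorname{tr}(IG)+o(N\delta)$.

The score $a$ is centered given $c^0$, and $Dc^0$ has covariance $\tau_0^2D$ given $\theta$. Also $k\operatorname{tr}(DG)=dN-\operatorname{tr}(IG)$. Hence

$$\mathbb E\mathcal G_1=\tfrac12\mathbb E\operatorname{tr}(\Gamma G)-\tfrac{k\tau_0^2}2\big(\mathbb E\operatorname{tr}(IG)-d\big)=\frac{NA_I}{4\sqrt k}(1-k\tau_0^2)+o(N\delta).\tag{14}$$

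Together with (12), this gives

$$\mathbb E(\mathcal G_1+\mathcal G_2)=-N\Psi(\tau)+o(N\delta).\tag{15}$$

### B.4 Upper Bound

Here $\tau$ may be arbitrarily small. The increments are independent under the prior, so the full KL is at least the sum of the KL terms of the blocks. By Lemma 1(a), $\mathrm{ELBO}-\Lambda(c^0)$ is at most the sum over blocks of $F(q)+C$.

Write $q$ as the mixture of its conditional laws on $\mathcal A$ and $\mathcal A^c$. The functional $\Phi$ is convex. The KL of a two-component mixture is at least the weighted average of the two KL terms minus $\log2$. Lemmas 3 and 4 therefore give, almost certainly and for all $q$,

$$F(q)\le\max\{\mathcal G_1+\mathcal G_2+W\delta^{-3\eta},\,-\delta^{-\eta}\}+\beta\log2.$$

Taking $u=\theta-c^0$ in the definition of $\mathcal G_1$ shows that its negative part has every $L^m$ norm $O(\delta^{-2\gamma})$. Also $\mathcal G_2\ge-CN\delta$. Since $\eta>2\gamma$, the first entry of the maximum is almost certainly the larger. Exceptional events contribute $o(1)$ in expectation, because $F(q)\le CNB$ always.

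Since $3\eta<1/9$, each block contributes at most $\mathbb E(\mathcal G_1+\mathcal G_2)+o(N\delta)$. Equation (15) gives the upper bound in (9). For (10), note that $\mathcal G_2\le0$ and that $\mathcal G_1$ decreases in $k$. Then apply (14) at $\tau=\tau_0/M$.

### B.5 Lower Bound

Suppose $\tau\ge\tau_0/M$. Define $D^+$ by $\langle u,D^+u\rangle=\langle u,Du\rangle+3|u_1|^2+3|u_N|^2$, and put $G^+=(I+kD^+)^{-1}$. Independently on the blocks, let the encoder draw

$$u\sim N\big(G^+y,\ \beta(J+kD^+)^{-1}\big).$$

By Lemma 2(a) and Gaussian moments, given $\theta$,

$$\|\langle y,v\rangle\|_{L^m}^2\le C_m\langle v,G^{-1}v\rangle.\tag{16}$$

We also have $G^+\preceq G$ and $(J+kD^+)^{-1}\preceq G$. So (13) and a union bound over times give $\|R(q)\|_{L^6}\le\delta^{-o(1)}$. The expected error in Lemma 3 is therefore $o(N\delta)$.

Let $h(u)$ be the differential entropy of $u$ over all blocks. The encoder's KL is at most

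$$-h(u)+\frac1{2\tau^2}\sum_t\mathbb E_q|c_{t+1}-c_t|^2+\frac{d(n-1)}2\log(2\pi\tau^2)+C.$$

The constant bounds the entropy lost by reducing the start modulo one. At a cut between blocks, use $|c_{t+1}-c_t|^2\le3(|\xi^0_t|^2+|u_t|^2+|u_{t+1}|^2)$. Up to an expected error $o(N\delta)$, each block then contributes at least

$$\tfrac12\langle y,G^+y\rangle-\tfrac k2\langle c^0,Dc^0\rangle-\tfrac\beta2\log\det(J/k+D^+).$$

The perturbation $D^+-D$ has rank $2d$. Hence $G-G^+=G^{1/2}TG^{1/2}$, where $0\preceq T\preceq\mathrm{Id}$ and $T$ has rank at most $2d$. By (16), replacing $G^+$ by $G$ changes the expectation by $O(1)$.

Replacing $D^+$ by $D$ changes the log-determinant by $O(\log k)$. Since $\prod_{i\ge1}\lambda_i=N$, the last term is $\mathcal G_2+O(\log(1/\delta))$. Equation (15) completes the proof of Proposition 2. ∎

### B.6 Conclusion

Put $\lambda=A_I|2\beta\kappa-1|/(4\sqrt\beta)$. Choose $\tau_1$ so small that the error in (9), with $M=1$, is at most $\lambda\tau/10$ whenever $\tau_0\le\tau\le\tau_1$.

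Suppose $2\beta\kappa>1$. Then $V(\tau)\le-0.9\lambda\tau$ on this range, while $V(\tau_0)\ge-C\tau_0$. Together with (10), this confines $\hat\tau/\tau_0$ to a compact subset of $(0,\infty)$. There (9) holds uniformly. The function $\Psi$ has the unique minimizer $\tau^2=\beta\tau_0^2/(2\beta\kappa-1)$, which proves (a).

Suppose $2\beta\kappa<1$. Then $V(\tau_1)\ge0.9\lambda\tau_1-o(1)$. By (9) and (10), $V\le0.55\lambda\tau_1+o(1)$ on $(0,\tau_1/2]$. This proves (b). ∎

## Appendix C: Proof of Theorem 2

Put $\delta=\max(p,p_0)$ and $L_\delta=\log(1/\delta)$. Until C.4, assume $p\ge p_0/10$, with $\delta\to0$ and $n\delta\to\infty$. All estimates are uniform in $\nu\in\mathcal N$. The upper bound uses the method of tests and prior mass [Schwartz, 1965].

### C.1 Lower Bound

Let the encoder keep the $k$ true jump times. Shift the true segment of length $L_i$ by an independent uniform variable on a centered cube of side $L_i^{-1/2}$. The shifts have mean zero. By Taylor's formula, $\Phi(q)-\Lambda(c^0)$ loses only $O(1)$ per segment in expectation. The KL is at most

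$$k\log(1/p)+2np+Ck+\frac d2\sum_i\log L_i.$$

Since $\log L_i\le L_\delta+\delta L_i$, we obtain

$$V(p,\nu)\ge-\beta(1+d/2)p_0L_\delta-o(\delta L_\delta).\tag{17}$$

### C.2 The Cost of Incorrect Jumps

Put $\chi=1/(20d)$ and fix $0<\zeta<\chi$. Constants multiplying $\zeta$ below do not depend on $\zeta$.

Let $N_1=\lceil\delta^{\zeta-1}\rceil$. Call a true jump *isolated* if its size is at least $\delta^\zeta$ and it lies more than $2N_1$ steps from the other true jumps and from both ends. The expected number of non-isolated jumps is $o(n\delta)$.

Around each isolated jump, form a block with $N_1$ times on either side. Cut the remaining times at the other true jumps, and then into blocks of length at most $1/\delta$. This can be done with $O(n\delta)$ blocks in expectation. Each block contains $k_0\in\{0,1\}$ true jumps.

For a path with $k$ jumps inside a block, define

$$\Xi_{\rm bl}=|k-k_0|+1\{k=k_0=1\text{ and the two jumps differ by more than }\zeta\}.$$

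Let $\Xi$ be the sum of these quantities, plus the number of jumps that the path makes at cuts.

**Lemma 5.** *For small $\delta$ and large $n\delta$, every encoder satisfies*

$$\mathbb E\big[\mathrm{ELBO}-\Lambda(c^0)+\beta\chi L_\delta\,\mathbb E_q\Xi\big]\le-\beta(1+d/2)np_0L_\delta+C\zeta n\delta L_\delta.$$

*Proof.* Condition on $c^0$. By $\Phi\le\mathbb E_q\Lambda$ and the Gibbs principle, the bracket is at most

$$\beta\log\int e^{(\Lambda(c)-\Lambda(c^0))/\beta}\,\delta^{-\chi\Xi}\,dP.$$

Use Lemma 1(a) and integrate the blocks from last to first. An increment at a cut contributes a factor at most $1+p\delta^{-\chi}\le2$. The bound becomes $\beta\sum_{\rm blocks}(C+\log Z)$, where $Z$ is the corresponding integral over the block's increments, maximized over its start.

On a block of length $N$, Lemma 1(c) gives $\Lambda(c+z)+\Lambda(c-z)\ge2\Lambda(c)-C$ for constant shifts with $|z|\le1/(B\sqrt N)$. Such shifts preserve $\Xi_{\rm bl}$. Averaging over them gives $Z\le CB^dZ'$, where

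$$Z'=N^{d/2}\int e^{(\Lambda(c)-\Lambda(c^0))/\beta}\,\delta^{-\chi\Xi_{\rm bl}}\,dP$$

and $P$ is now the prior on the block with a uniform start.

*Testing.* Let $\operatorname{dev}(c)$ be the maximum of $L\operatorname{dist}(c,c^0)^2$ over subintervals on which both paths are constant, where $L$ is the length of the subinterval. Let $\mathcal E$ be the event that $|S-L\mu(c^0)|\le\sqrt L\,\delta^{-\zeta/4}$ on every subinterval where $c^0$ is constant. By Lemma 1(d), $\mathcal E$ is almost certain.

If $\operatorname{dev}(c)\ge T\ge\delta^{-\zeta}$, then A3 and Lemma 1(d) give $\Pr_c(\mathcal E)\le Ce^{-T/C}$. Since $\beta\ge1$, Jensen's inequality gives, for every path,

$$\mathbb E\big[1_{\mathcal E}\,e^{(\Lambda(c)-\Lambda(c^0))/\beta}\big]\le\Pr\nolimits_c(\mathcal E)^{1/\beta}.\tag{18}$$

*Prior mass.* For $1\le T\le\delta^{-2\chi}$, we claim that $\operatorname{dev}(c)\le T$ forces $k\ge k_0$, and that

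$$N^{d/2}P(k\text{ jumps},\ \operatorname{dev}\le T)\le CT^{d+1}\delta^{k_0(1+d/2)-C\zeta}\big(CT^{d/2}\delta^{1/2}\big)^{k-k_0}.\tag{19}$$

Given the jump times, the $k+1$ levels have joint density at most $C^k$. A segment of length $L$ shares at least half its length with one true segment. Its level is therefore confined to a set of volume $C(T/L)^{d/2}$.

If $k_0=0$, single out a longest segment. Its length is at least $N/(k+1)$. The other $k$ lengths determine the jump times. Summing over each of them gives a factor

$$Cp\sum_{L\le1/\delta}(T/L)^{d/2}\le CT^{d/2}\delta^{1/2}.$$

If $k_0=1$, the path must jump within $CT\delta^{-2\zeta}$ steps of the true jump. Otherwise its deviation on one side would exceed $T$. This jump contributes a factor $CpT\delta^{-2\zeta}$. Each side of it contains a segment of length at least $N/(4k)$, and these two segments contribute $(CkT/N)^d$. The other $k-1$ segments contribute as before. Finally, use $N\ge\delta^{\zeta-1}$. In both cases polynomial factors in $k$ are absorbed into $C^k$, which proves (19).

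*Summation.* We bound $\mathbb E[1_{\mathcal E}Z']$ using (18) and three classes of paths.

1. Suppose $\operatorname{dev}>\delta^{-2\chi}$. The total weight $N^{d/2}\int\delta^{-\chi\Xi_{\rm bl}}dP$ is at most $\delta^{-C}\exp(\delta^{-\chi})$, because $Np\le1$. The test makes this contribution smaller than every power of $\delta$.
2. Suppose $\operatorname{dev}\le\delta^{-2\chi}$ and $k>k_0$. Sum (19) with weights $\delta^{-\chi(k-k_0)}$. Since $\chi(3d+3)<1/2$, the result is at most $\delta^{k_0(1+d/2)-C\zeta}$.
3. Suppose $\operatorname{dev}\le\delta^{-2\chi}$ and $k=k_0$. If there is a jump, it differs from the true one by $O(\delta^{-\chi}N_1^{-1/2})<\zeta$. Thus $\Xi_{\rm bl}=0$. The test makes paths with $\operatorname{dev}>\delta^{-\zeta}$ negligible. By (19), the rest contribute at most $\delta^{k_0(1+d/2)-C\zeta}$.

Hence $\mathbb E[1_{\mathcal E}Z']\le\delta^{k_0(1+d/2)-C\zeta}$. Apply Jensen's inequality to $\log(1_{\mathcal E}Z'+\delta^{d+1})$. The event $\mathcal E^c$ contributes at most $o(1)$, since always $\log Z'\le CNB+\delta^{-\chi}+CL_\delta$. Also $\mathbb E\log B=o(L_\delta)$. We obtain

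$$\mathbb E\log Z\le-\big(k_0(1+d/2)-C\zeta\big)L_\delta.$$

Sum over the blocks and average over $c^0$. ∎

### C.3 Comparing Priors

Take an encoder whose value is within $\zeta\delta$ of $V(p,\nu)$. By (17) and Lemma 5, it has $\mathbb E\,\mathbb E_q\Xi\le C\zeta n\delta$.

Let $p'/p\in[1/10,10]$ and $\nu'\in\mathcal N$. The log-ratio of the two priors is a constant plus a sum, over the jumps, of a uniformly bounded and Lipschitz function. Its values at $c$ and $c^0$ therefore differ by at most

$$C\big(\Xi+\zeta\,\#\{\text{true jumps}\}+\#\{\text{non-isolated true jumps}\}\big).$$

Use the same encoder for $(p',\nu')$. Since $\zeta$ is arbitrary,

$$V(p,\nu)-V(p',\nu')\le\beta\big(\mathcal K(p',\nu')-\mathcal K(p,\nu)\big)+o(\delta).\tag{20}$$

Here $\mathcal K$ is the KL divergence of the true law of one increment from the model's:

$$\mathcal K(p,\nu)=p-p_0-p_0\log(p/p_0)+p_0D_{KL}(\nu_0\|\nu)+O(\delta^2).$$

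### C.4 Conclusion

If $4p_0\le p\le p_1$, apply (20) with $(p',\nu')=(p/2,\nu)$. For $p_1$ small and $np_0$ large, halving $p$ gains at least $\beta p/8$. Such a $p$ cannot be fitted.

If $p\le p_*=p_0/10$, then $P_{p,\nu}\le(1-p_*)^{-n}P_{p_*,\nu}$. Thus $V(p,\nu)\le V(p_*,\nu)+\beta p_*+o(p_0)$. Since $\mathcal K(p_*,\nu)\ge(1.4-o(1))p_0$, comparison with the truth in (20) excludes this range too.

On the remaining range, (20) with $(p',\nu')=(p_0,\nu_0)$ gives $\mathcal K(\hat p,\hat\nu)=o(p_0)$. This implies both conclusions of Theorem 2. ∎

## Appendix D: Remaining Proofs

**Proof of Corollary 1.** For (a), let $\mu_1$ be the mean of the chosen function at frozen coarse state. It is $C^2$ by A2. After $h$ steps, the initial fine state is forgotten up to $C\vartheta^h$ in total variation. Lemma 1(d) holds for any bounded statistic. Under any step size $\tau\asymp\tau_0$, it gives

$$Y=\mu_1(\theta+\tau\sqrt h\,Z_d)+O_P\big(\tau\sqrt{h'}+h'^{-1/2}\big),\qquad Z_d\sim N(0,\mathrm{Id}).$$

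The error is $o_P(\tau_0\sqrt h)$. Hence $(Y-\mu_1(\theta))/(\tau\sqrt h\,|\nabla\mu_1(\theta)|)$ tends in law to $N(0,1)$. Apply this with $\hat\tau$ to find the interval, and with $\tau_0$ to find its coverage.

For (b), the chain rule and data processing bound the KL divergence between the two forecast laws by $O(1/p_0)\,\mathcal K(\hat p,\hat\nu)=o(1)$. Pinsker's inequality finishes the proof. ∎

**Proof of Proposition 1.** The matrix square root is operator monotone, and $I,J$ are continuous. So $\kappa=1$ exactly when $I=J$ everywhere. By (8), at a frozen path,

$$J-I=\lim_{N\to\infty}\frac1N\,\mathbb E\operatorname{Cov}_*\Big(\sum_t\ell'_t\Big).$$

This vanishes if the score does not depend on $s$.

Conversely, condition also on the fine states at odd times. The states at even times become independent. By A1, the conditional law of each dominates $r_0^4$ times its law given $x_t$ alone. Therefore

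$$\operatorname{tr}(J-I)\ge\tfrac12r_0^4\,\mathbb E\operatorname{tr}\operatorname{Cov}(\ell_1'\mid x_1).$$

Since $f>0$, the right side vanishes only if the score does not depend on $s$, up to null sets.

For a Gaussian decoder, the score is $\sigma^{-2}(\partial_cg)^\top(x-g)$. It does not depend on $s$ exactly when neither $\partial_cg$ nor $(\partial_cg)^\top g$ does. The first condition says that $g=g_1(s)+g_2(c)$. The second then says that $(\partial_cg_2)^\top(g_1(s)-g_1(s'))=0$, which is the stated orthogonality. ∎
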